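\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{Theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\ord}{ord}

\title{Unique sparse recovery with partial binary circulant Legendre matrices:\\ from $p^{1/2}$ to $p^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing (CS), a sparse signal is identified from a small number of linear measurements. Arian and Y\i lmaz proposed to take these measurements with the first $m$ rows of the $p\times p$ binary circulant matrix of Legendre symbols modulo a prime $p$. Their guarantee rests on Weil's bound. It covers sparsity of order $m/(\sqrt p\log p)$, and it is empty for $m\le\sqrt p$. We show that, for every prime $p>10^{12}$, the same measurements determine every real signal of sparsity $k\le m/(4400\,p^{1/3})$, even if a small constant fraction of them is corrupted. For the original choice $m=\lceil p^{3/4}\rceil$, this sparsity has order $m^{5/9}$, which exceeds $\sqrt m$. This is a uniqueness result, and we give no efficient decoder for it. We also show that the coherence is at most $\frac12+45(p^{1/3}/m)^{1/2}$. Both results come from new estimates for short character sums. In particular, for these primes, every squarefree polynomial of degree $d\ge1$ takes both residue and non-residue values on every interval of length greater than $1100\,d\,p^{1/3}$.

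\medskip
Index Terms--compressed sensing, circulant matrices, Legendre symbol, spark, coherence, short character sums, Stepanov's method.
\end{abstract}

\section{Introduction}

This paper gives a lower bound on the sparsity level up to which consecutive Legendre symbols can identify signals. The Legendre symbol was used by Bandeira et al.\ \cite{BFMM} in 2016 to reduce the randomness needed for the restricted isometry property (RIP). In 2019, Arian and Y\i lmaz \cite{AY} considered a matrix with no randomness at all, namely the first $m=\lceil p^{3/4}\rceil$ rows of the circulant matrix generated by the Legendre sequence. They bounded its coherence by $3p^{-1/4}\log p$, and deduced $\ell_1$ recovery at sparsity of order $p^{1/4}/\log p$. They also remarked that $\lceil p^\alpha\rceil$ rows give sparsity of order $p^{\alpha-1/2}/\log p$ when $1/2<\alpha<1$. Their experiments suggest that far more is true.

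The loss of the factor $\sqrt p$ comes from number theory. The inner product of two columns is a character sum over an interval of length $m$, and the standard estimate for such a sum is trivial when $m\le\sqrt p$. As a result, the guarantee of \cite{AY} stays below even the level $\sqrt m$ that is usual for deterministic matrices. Explicit matrices with RIP beyond $\sqrt m$ were found by Bourgain et al.\ \cite{BDFKK} in 2011, and K\"ummerle and Mixon \cite{KM} reached $m^{2/3-o(1)}$ in 2026. Those works concern other matrices.

We replace $p^{1/2}$ by $p^{1/3}$ in two statements about the matrices of \cite{AY}, for all large primes. First, all signals of sparsity up to a constant times $m/p^{1/3}$ are uniquely determined by their measurements (Section \ref{sec:main}). Second, the coherence is at most $1/2+o(1)$ as soon as $m/p^{1/3}\to\infty$ (Section \ref{sec:coh}). We know of no earlier guarantee for these matrices, valid for all sparse signals and all large primes, that improves on $m/\sqrt p$ by a power of $p$. Our results do not give RIP or $\ell_1$ recovery at the new sparsity level; Section \ref{sec:compare} says what remains open.

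\section{Short sums of the Legendre symbol}

Throughout, $p$ is an odd prime and $\chi$ is the Legendre symbol modulo $p$, with $\chi(0)=0$. An \emph{interval of length} $m\le p$ is a set $I=\{t+1,\dots,t+m\}\subseteq\F$. If $f\in\F[X]$ is squarefree of degree $d\ge1$, then Weil's bound and completion give
\begin{equation}\label{weil}
\sum_{i\in I}\chi(f(i))=O(d\sqrt p\log p);
\end{equation}
see Mauduit and S\'ark\"ozy \cite{MS}. For bounded $d$, Fouvry et al.\ \cite{FKMRRS} obtained cancellation whenever $m/\sqrt p\to\infty$.

For linear $f$, Burgess \cite{B57} reached length $p^{1/4+\varepsilon}$ in 1957. In 1963 he obtained a weaker saving at the same length for a fixed product of rational linear factors, with constants depending on the polynomial \cite{B63}. Related results for fixed degree are surveyed by Chang \cite{Chang}. For CS we need uniformity in $f$, because its roots are the unknown support of the signal, and we need the degree to grow like a power of $p$. Already for $f=(X-a)(X-b)$, the question is how long two windows of the Legendre sequence can agree. The bound $p^{1/2+o(1)}$ for this length is the source of the factor $p^{1/2}$ in Shoup's 1990 analysis of deterministic polynomial factoring \cite{Shoup}.

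Our proof belongs to the polynomial method of Stepanov \cite{Step}. In 2021, Hanson and Petridis \cite{HP} applied this method to sumsets consisting of quadratic residues. We use their observation that a truncated binomial expansion has low degree in the shift. In 2026, Cochrane \cite{Coch} showed that $\chi(a+b)$ cannot be constant on a product of two sets of size $Cp^{2/5}$, using polynomial multipliers in the shifts and a Wronskian. His theorem concerns linear arguments, for which Burgess's bound is stronger on intervals, but it is the closest earlier work in method and it prompted our approach. We handle exceptional points with an error locator, as in the Berlekamp--Welch decoder; Kopparty \cite{Kop} also combines that decoder with Stepanov's method. The proof of Proposition \ref{rank1} borrows from bivariate low-degree testing \cite{PS}, and that of Proposition \ref{rank2} counts zeros of a Wronskian as in \cite{GK}.

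\section{Partial circulant Legendre matrices}

\begin{defi}[\cite{AY}]\label{def}
For $1\le m\le p$, let $\Phi=m^{-1/2}A$, where $A$ is the $m\times p$ matrix with entries
$$A_{i,j}=\begin{cases}\chi(j-i)&\text{if } i\ne j,\\ 1&\text{if } i=j.\end{cases}$$
\end{defi}

The columns $\Phi_j$ have unit norm, and the \emph{coherence} is $\mu=\max_{a\ne b}|\langle\Phi_a,\Phi_b\rangle|$. We write $\|x\|_0$ for the number of nonzero entries of $x$. The \emph{spark} of $\Phi$ is the least value of $\|x\|_0$ over nonzero $x\in\ker\Phi$. All $k$-sparse signals are determined by their measurements exactly when the spark exceeds $2k$ \cite{DE}.

Large spark is easy to arrange if one may design the matrix, for instance as a Vandermonde matrix. For the given matrix $\Phi$, the available estimate comes from \eqref{weil} and the inequality $\operatorname{spark}(\Phi)\ge1+1/\mu$.

\section{A lower bound on the sparsity level}\label{sec:main}

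\begin{Theor}\label{main}
Let $p>10^{12}$ and let $\Phi$ be as in Definition \ref{def}. Every nonzero $x\in\mathbb R^p$ satisfies
$$\|\Phi x\|_0\ \ge\ \frac{m-1100\,p^{1/3}\|x\|_0}{4096}.$$
Hence the spark of $\Phi$ is at least $m/(1100\,p^{1/3})$. Moreover, if
$$k\le\frac{m}{4400\,p^{1/3}},$$
then each $k$-sparse signal $x$ is determined among all $k$-sparse signals by $\Phi x$, even after fewer than $m/16384$ of the measurements have been changed arbitrarily.
\end{Theor}

\noindent For $m=\lceil p^{3/4}\rceil$, the sparsity level has order $p^{5/12}$, that is, $m^{5/9}$. The level in \cite{AY} has order $m^{1/3}/\log p$.

\begin{rk}
For $m=\lceil p^\alpha\rceil$, Theorem \ref{main} gives unique recovery at sparsity of order $p^{\alpha-1/3}$. This is a positive power of $p$ for every $\alpha>1/3$. It exceeds $\sqrt m$ by a power of $p$ for every $\alpha>2/3$.
\end{rk}

\noindent Theorem \ref{main} follows from the next estimate, which takes the place of \eqref{weil}. We prove the estimate in Section \ref{sec:sums}.

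\begin{Theor}\label{signs}
Let $p>10^{12}$, let $f\in\F[X]$ be squarefree of degree $d\ge1$, and let $I$ be an interval of length $m\le p$. Then $\chi(f(i))$ takes each of the values $1$ and $-1$ for at least
$$\frac{m-1100\,d\,p^{1/3}}{4096}$$
elements $i\in I$.
\end{Theor}

\begin{proof}[Proof of Theorem \ref{main}]
We use the standard passage from a real dependence to a binary one. Let $Z=\{i:(\Phi x)_i=0\}$, which we may assume is nonempty. The integer submatrix of $A$ with rows $Z$ and columns $\operatorname{supp}x$ has a nonzero kernel. It therefore has an integer kernel vector $z$ whose entries have no common factor. The set $S=\{j:z_j\text{ is odd}\}$ satisfies $1\le|S|\le\|x\|_0$.

Write $A_{i,j}=1-2b_{i,j}$ with $b_{i,j}\in\{0,1\}$. For $i\in Z$ we have $\sum_jz_jb_{i,j}=\frac12\sum_jz_j$. So the parity of $\sum_{j\in S}b_{i,j}$ is the same for all $i\in Z$. In other words, $\prod_{j\in S}A_{i,j}$ has a constant value $\sigma$ on $Z$.

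Let $f(X)=\prod_{j\in S}(j-X)$. If $\chi(f(i))=-\sigma$, then $i\notin S$ and $\prod_{j\in S}A_{i,j}=-\sigma$, so $i\notin Z$. Theorem \ref{signs} now gives the inequality, and with it the bound on the spark.

Finally, apply the inequality to the difference of two distinct $k$-sparse signals. Their measurements differ in at least $m/8192$ entries, which gives the last assertion.
\end{proof}

\noindent For quantized signals, uniqueness also survives additive noise.

\begin{cor}
Let $p$ and $k$ be as in Theorem \ref{main}. A $k$-sparse signal $x\in\mathbb Z^p$ is determined among such signals by any $y$ with $\|y-\Phi x\|_2\le1/182$.
\end{cor}

\begin{proof}
For two distinct such signals, $A(x-x')$ is an integer vector with at least $m/8192$ nonzero entries. Thus $\|\Phi(x-x')\|_2\ge8192^{-1/2}>2/182$.
\end{proof}

\section{Residues and non-residues in short intervals}\label{sec:sums}

We write points of $I$ as sums $v+a+u$ and treat the three summands differently. We use no derivatives in $u$, expand to order $J$ around $a$, and expand to a much higher order $T$, about $J^2$, around $v$. This produces a matrix $M(V)$ of polynomials. If $\chi\circ f$ is nearly constant, its maximal minors have more zeros than their degree allows. A separate argument, which does not involve the values of $\chi$, shows that some maximal minor is nonzero.

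\subsection{An auxiliary matrix}

Fix a squarefree $f\in\F[X]$ of degree $d\ge1$. Let $\cA,\cB\subseteq\{0,\dots,p-1\}$ be sets of $n$ integers each, also viewed as subsets of $\F$. Let $J,T,D,e$ be positive integers such that
\begin{equation}\label{param}
J\le T\le\frac{p-1}4,\qquad dT<D\le N:=nJ,\qquad dJ<e\le n.
\end{equation}
With indeterminates $X,U,V$, put
$$E=\frac{p-1}2+J-T,\qquad G(X)=\prod_{a\in\cA}(X-a)^J,\qquad f_u=f(V+X+u)\quad(u\in\cB).$$
Then $T\le E<p/2$ and $\deg G=N$.

\begin{defi}
For a field $K\supseteq\F$, let $\mathcal X_K$ be the space of tuples $P=(P_u)_{u\in\cB}$ of polynomials in $K[X]$ of degree less than $D$. Let $\mathcal H_K=(K[X]/(G))^{\cB}$, and let
$$\mathcal Y_K=\bigl\{(Q(u))_{u\in\cB}\ :\ Q\in(K[X]/(G))[U],\ \deg_UQ<e\bigr\}\subseteq\mathcal H_K.$$
We denote by $M(V)$ the matrix, in bases defined over $\F$, of the map
$$\mathcal X_{\F(V)}\to\mathcal H_{\F(V)}/\mathcal Y_{\F(V)},\qquad P\mapsto(f_u^EP_u)_{u\in\cB}.$$
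\end{defi}

\noindent The matrix $M(V)$ has $nD$ columns. Its entries lie in $\F[V]$ and have degree at most $dE$.

\begin{prop}\label{count}
Suppose that $M(V)$ has full column rank, and that $a+u\le L$ for all $a\in\cA$ and $u\in\cB$, where $L$ is an integer. Then, on any interval $I$ of length $m\le p$, the function $\chi\circ f$ takes each of the values $\pm1$ at least
$$\theta\,(m-L)-\frac{dDp}{2TN}-d$$
times, where $\theta=(D-dT)(e-dJ)/(nN)$.
\end{prop}

\begin{proof}
We may assume $m>L$. Put $\eta=(p-1)/2+J$. For $\ell\in\{J,T\}$, define
$$\Theta_\ell(s,s')=\sum_{j=0}^{\ell-1}\binom\eta j f(s)^{\ell-j}\bigl(f(s')-f(s)\bigr)^j.$$
This polynomial has total degree at most $d\ell$, and $\Theta_\ell(s,s)=f(s)^\ell$. By the binomial theorem,
\begin{equation}\label{binom}
f(s)^{\eta-\ell}\,\Theta_\ell(s,s')\equiv f(s')^\eta\pmod{(s-s')^\ell}.
\end{equation}

Fix $\sigma\in\{\pm1\}$ and $v\in\F$. Call $(a,u)\in\cA\times\cB$ \emph{bad} if $\chi(f(v+a+u))\ne\sigma$, and let $b(v)$ be the number of bad pairs. Consider the polynomials $R\in\F[X,U]$ with
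$$\deg_XR<D-dT,\qquad\deg_UR<e-dJ,\qquad(X-a)^J\mid R(X,u)\ \text{ for every bad }(a,u).$$
They form a space of dimension
\begin{equation}\label{kappa}
\kappa_v\ge\theta nN-Jb(v).
\end{equation}

For every such $R$ and every $(a,u)\in\cA\times\cB$, we have
$$f(v+X+u)^\eta R(X,u)\equiv\sigma\,\Theta_J(v+a+u,\,v+X+u)\,R(X,u)\pmod{(X-a)^J}.$$
For a bad pair, both sides vanish. For any other pair, this is \eqref{binom} with $\ell=J$, together with Euler's criterion $f(v+a+u)^{(p-1)/2}=\sigma$. For fixed $a$, the right side is a polynomial in $u$ of degree less than $e$. The Chinese remainder theorem therefore gives
\begin{equation}\label{inY}
\bigl(f(v+X+u)^\eta R(X,u)\bigr)_{u\in\cB}\in\mathcal Y_{\F}.
\end{equation}

Now set
$$P^R_u=\Theta_T(V+X+u,\,v+X+u)\,R(X,u)\in\F[V,X].$$
Its degree in $X$ is less than $D$. Since $E=\eta-T$, \eqref{binom} with $\ell=T$ gives
$$f_u^EP^R_u\equiv f(v+X+u)^\eta R(X,u)\pmod{(V-v)^T}.$$
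By \eqref{inY}, the vector $M(V)P^R$ is divisible by $(V-v)^T$.

At $V=v$ we have $P^R_u=f(v+X+u)^TR(X,u)$. As $\deg_UR<n$, the linear map $R\mapsto P^R|_{V=v}$ is injective. Let $R$ run through a basis, and complete the vectors $P^R$ by constant vectors to a square polynomial matrix $C(V)$ with $\det C(v)\ne0$. Then $\kappa_v$ columns of $M(V)C(V)$ are divisible by $(V-v)^T$. Hence every $nD\times nD$ minor of $M(V)$ is divisible by $(V-v)^{T\kappa_v}$.

One such minor is nonzero, and its degree is at most $nD\cdot dE$. Consequently,
\begin{equation}\label{sumkappa}
\sum_{v\in\F}\kappa_v\le\frac{ndDp}{2T}.
\end{equation}

Let $b_I$ be the number of $i\in I$ with $\chi(f(i))\ne\sigma$, and let $v$ range over the first $m-L$ elements of $I$. All the sums $v+a+u$ lie in $I$, so $\sum_vb(v)\le n^2b_I$. Sum \eqref{kappa} over these $v$, use \eqref{sumkappa}, and divide by $nN=n^2J$. We obtain
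$$b_I\ge\theta(m-L)-\frac{dDp}{2TN}.$$
At most $d$ of the points counted by $b_I$ are zeros of $f$. At the others, $\chi(f(i))=-\sigma$.
\end{proof}

\subsection{The rank of the auxiliary matrix}

We first record what a kernel vector would look like. Let $K=\overline{\F}(V)$, and let $\partial=\partial/\partial V$, with $\partial X=\partial U=0$. Suppose that $M(V)$ does not have full column rank. Choose a nonzero $P\in\mathcal X_K$ in its kernel, and put
$$c_u=f_u^EP_u\in K[X],\qquad S=\{u\in\cB:P_u\ne0\}.$$
There is $Q\in(K[X]/(G))[U]$ of degree less than $e$ such that $c_u\equiv Q(u)\pmod G$ for all $u\in\cB$. The following facts hold.

\begin{itemize}
\item[(F1)] Each $f_u$ is coprime to $G$ in $K[X]$, since $f(V+a+u)\ne0$ in $K$.

\item[(F2)] $|S|>n-e$. Indeed, (F1) and $D\le N$ show that $Q\ne0$. Expanding in a $K$-basis of $K[X]/(G)$, we see that $Q$ vanishes at fewer than $e$ points of $\cB$.

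\item[(F3)] For $0\le i\le E$, induction gives $\partial^ic_u=f_u^{E-i}P_{u,i}$ with $P_{u,i}\in K[X]$ of degree less than $D+di$. Since $\partial G=0$, we also have $\partial^ic_u\equiv(\partial^iQ)(u)\pmod G$.

\item[(F4)] Let $u\in S$, let $\rho\in\overline{\F}$ be a root of $f$, and put $\pi=X+V+u-\rho$. Then $\partial\pi=1$. As $f$ is squarefree, $\ord_\pi c_u=E+\ord_\pi P_u$.
\end{itemize}

From a kernel vector we will build a plane curve with too many horizontal tangencies. The next lemma limits their number.

\begin{lem}\label{curve}
Let $\Omega$ be an algebraically closed field of characteristic $p$, and let $T<p$ be a positive even integer. Let $\Delta\in\Omega[X,U]$ be nonzero, with $\deg_X\Delta\le N$ and $\deg_U\Delta\le h$. Let $Z\subseteq\Omega^2$ be covered by $d$ lines of the form $X+U=\text{const}$, and also by $n$ lines of the form $U=\text{const}$. If $(X-x)^T\mid\Delta(X,u)$ for every $(x,u)\in Z$, then
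$$|Z|\le\frac{4Nh}T+dh+\frac{nN}p+\frac{2nh}T+\frac{2d(N+h)}T.$$
\end{lem}

\begin{proof}
Let $H$ be the greatest common divisor of $\partial_X^i\Delta$ for $0\le i\le T/2$, and put $R_i=\partial_X^i\Delta/H$. Since $\Omega$ is infinite, some linear combination $R$ of the $R_i$ is coprime to $R_0$. If $(x,u)\in Z$ and $H(x,u)\ne0$, then both $R_0$ and $R$ lie in the ideal $\bigl((X-x)^{T/2},\,U-u\bigr)$. Their intersection multiplicity at $(x,u)$ is thus at least $T/2$. By B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$, these multiplicities sum to at most $2Nh$. So there are at most $4Nh/T$ such points.

Next, let $\varpi$ be an irreducible factor of $H$ with $\partial_X\varpi\ne0$, and let $r$ be its multiplicity in $\Delta$. If $r\le T/2$, then
$$\partial_X^r\Delta\equiv r!\,(\partial_X\varpi)^r\,\Delta/\varpi^r\not\equiv0\pmod\varpi,$$
which contradicts $\varpi\mid H$. Hence $r>T/2$. Let $H_1$ be the product of these distinct factors $\varpi$, and let $H_0$ be the product of the other distinct irreducible factors of $H$.

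The polynomial $H_0$ divides $\Delta$ and lies in $\Omega[X^p,U]$. It vanishes identically on at most $h$ lines $U=u$, each of which contains at most $d$ points of $Z$. On every other such line it has at most $N/p$ distinct zeros. So it vanishes at no more than $dh+nN/p$ points of $Z$.

Since $H_1^{T/2}\mid\Delta$, we have $\deg_UH_1\le2h/T$, and the total degree of $H_1$ is at most $2(N+h)/T$. Thus $H_1$ vanishes identically on at most $2h/T$ of the $d$ lines $X+U=\text{const}$, each of which contains at most $n$ points of $Z$. On each of the remaining lines it has at most $2(N+h)/T$ zeros. Adding the three counts proves the lemma.
\end{proof}

\begin{prop}\label{rank1}
Let $J\ge100$ and
\begin{equation}\label{choice}
n=512\,dJ,\qquad e=2dJ,\qquad T=64J^2,\qquad D=2dT,
\end{equation}
so that $N=8dT$. If $T\le p/100$, then $M(V)$ has full column rank.
\end{prop}

\begin{proof}
Suppose not, and take $P$, $c_u$, $S$ and $Q$ as above. We look for $\Delta,\Delta'\in K[X,U]$, of degree less than $5N/8$ in $X$ and less than $4e$ in $U$, such that
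$$\Delta\cdot\partial^TQ=\Delta'\cdot Q\qquad\text{in }(K[X]/(G))[U].$$
This is a homogeneous linear system over $K$ with $5Ne$ unknowns and $N(5e-1)$ equations. So it has a nonzero solution.

Substitute $U=u\in\cB$. By (F3) and (F1), $G$ divides
$$\Delta(X,u)P_{u,T}-\Delta'(X,u)f_u^TP_u.$$
This polynomial has degree less than $5N/8+D+dT=N$, so it is zero. Hence
\begin{equation}\label{exact}
\Delta(X,u)\,\partial^Tc_u=\Delta'(X,u)\,c_u\qquad\text{in }K[X],\text{ for every }u\in\cB.
\end{equation}
If $\Delta=0$, then $\Delta'(X,u)=0$ for all $u\in S$. As $|S|>n-e>4e$, this would force $\Delta'=0$ too. Therefore $\Delta\ne0$.

Fix $u\in S$, and let $\rho$ and $\pi$ be as in (F4). Since $\deg P_u<D$, at most $2D/p$ of the $d$ roots $\rho$ have $\ord_\pi P_u\ge p/2$. For each other root, $r=\ord_\pi c_u$ satisfies $T\le r<p$. Then $r(r-1)\cdots(r-T+1)\ne0$ in $\F$, so $\ord_\pi\partial^Tc_u=r-T$. By \eqref{exact}, $\pi^T$ divides $\Delta(X,u)$.

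Let $Z$ be the set of points $(\rho-V-u,\,u)$ obtained in this way. They are distinct, so
$$\frac{|Z|}{nd}\ge\Bigl(1-\frac en\Bigr)\Bigl(1-\frac{2D}{dp}\Bigr)=\Bigl(1-\frac1{256}\Bigr)\Bigl(1-\frac{4T}p\Bigr)>0.95.$$
These points lie on the $d$ lines $X+U=\rho-V$ and on the $n$ lines $U=u$. Lemma \ref{curve}, applied over $\overline K$ with $h=4e=n/64$, gives
$$\frac{|Z|}{nd}\le\frac12+\frac1{64}+\frac{8T}p+\frac1{4J}+\Bigl(\frac1{32J}+\frac1{2048J^2}\Bigr)<0.6.$$
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}]
We may assume $m>1100\,d\,p^{1/3}$. Take $J=\lceil p^{1/3}\rceil$ and the parameters \eqref{choice}. Since $p^{1/3}>10^4$, we have $J\le1.0001\,p^{1/3}$. It follows that $n<m\le p$ and $T\le65p^{2/3}\le p/100$, and that \eqref{param} holds.

Let $\cA=\cB=\{0,\dots,n-1\}$ and $L=2n\le1025\,d\,p^{1/3}$. By Proposition \ref{rank1}, we may apply Proposition \ref{count}. Here
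$$\theta=\frac1{4096},\qquad\frac{dDp}{2TN}=\frac{dp}{512J^2}\le\frac{8dp^{1/3}}{4096},\qquad d\le\frac{dp^{1/3}}{4096}.$$
So each sign occurs at least $(m-1034\,d\,p^{1/3})/4096$ times.
\end{proof}

\section{Coherence with fewer than $\sqrt p$ rows}\label{sec:coh}

Theorem \ref{signs} already keeps the coherence away from $1$ when $m$ is a large multiple of $p^{1/3}$. For polynomials of small degree, the proportion $1/4096$ can be raised almost to $1/4$.

\begin{Theor}\label{half}
Let $p>10^{12}$, let $f\in\F[X]$ be squarefree of degree $d\ge1$, and let $I$ be an interval of length $m\le p$. Then
\begin{equation}\label{halfsum}
\Bigl|\sum_{i\in I}\chi(f(i))\Bigr|\le\frac m2+15\,d^{3/2}p^{1/6}m^{1/2}.
\end{equation}
Hence the coherence of the matrix in Definition \ref{def} satisfies
$$\mu\le\frac12+45\Bigl(\frac{p^{1/3}}m\Bigr)^{1/2}.$$
\end{Theor}

\noindent By counting rows and columns, $M(V)$ can have full column rank only if $D/N+e/n\le1$. To prove Theorem \ref{half}, we show that this condition is nearly sufficient for suitable $\cB$.

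\begin{prop}\label{rank2}
Assume \eqref{param}, and suppose that the polynomials $f(X+u)$, $u\in\cB$, are pairwise coprime. If
$$N+n\le E\qquad\text{and}\qquad\frac{D+dn}N+\frac en<1,$$
then $M(V)$ has full column rank.
\end{prop}

\begin{proof}
Suppose not, and use the notation of (F1)--(F4). Let $K_0$ be the field of constants of $\partial$ in $K(X)$. Choose $S_0\subseteq S$ so that $(c_u)_{u\in S_0}$ is a basis of the $K_0$-span of all the $c_u$. Put $r=|S_0|$ and $t=|S|-r$. In any differential field, elements that are independent over the constants have a nonzero Wronskian. Thus
$$W=\det(\partial^ic_u)_{0\le i<r,\ u\in S_0}\ne0.$$
By (F3), we can write $W=W_0\prod_{u\in S_0}f_u^{E-r}$ with $W_0\in K[X]$ and
\begin{equation}\label{degW}
\deg W_0\le n(D+dn).
\end{equation}
We exhibit two kinds of factors of $W_0$.

First, let $\mathcal C\subseteq\F^{\cB}$ consist of the value vectors of polynomials of degree less than $e$ that vanish on $\cB\setminus S$. By (F2), its dimension is $e-n+|S|$. Its projection to $\F^{S_0}$ therefore has codimension at least $n-e-t$. By (F3), each vector $(\partial^ic_u)_{u\in\cB}$, reduced modulo $G$, lies in $\mathcal C\otimes_{\F}K[X]/(G)$. So after an invertible column operation over $\F$, at least $n-e-t$ columns of the Wronskian matrix are divisible by $G$. By (F1), $G^{\max(0,\,n-e-t)}$ divides $W_0$.

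Second, fix a root $\rho$ of $f$. For $u\in S\setminus S_0$, put $\pi=X+V+u-\rho$ and write
$$c_u=\sum_{w\in S_0}\gamma_wc_w,\qquad\gamma_w\in K_0.$$
Since $\partial\pi=1$, the order at $\pi$ of a nonzero element of $K_0$ is a multiple of $p$. Choose $w$ with $\ord_\pi\gamma_w$ minimal. By (F4) and $D\le N\le E$,
$$\ord_\pi\gamma_w\le\ord_\pi c_u<E+D<p,$$
and so $\ord_\pi\gamma_w\le0$. Replacing column $w$ of the Wronskian matrix by $(\partial^ic_u)_{0\le i<r}$ changes the determinant to $\gamma_wW$. The new column is divisible by $\pi^{E-n}$. Hence $\ord_\pi W\ge E-n$. By the coprimality assumption, $\pi$ divides none of the $f_{w'}$ with $w'\in S_0$. Thus $\pi^{E-n}$ divides $W_0$.

These $t$ polynomials $\pi$ are distinct and coprime to $G$. Therefore
$$\deg W_0\ge N(n-e-t)+t(E-n)\ge N(n-e).$$
By hypothesis $N(n-e)>n(D+dn)$, which contradicts \eqref{degW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
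Put $\Lambda=\bigl(m/(d^3p^{1/3})\bigr)^{1/2}$. The right side of \eqref{halfsum} is $m/2+15m/\Lambda$, so we may assume $\Lambda\ge30$. Let $q=\lfloor\Lambda/5\rfloor$. Then $q\ge6$ and $q\ge\Lambda/6$. Also $qd\le p^{1/3}/5$, because $m\le p$. Take
$$J=\lceil p^{1/3}\rceil,\qquad n=2qdJ,\qquad e=qdJ,\qquad T=J^2,\qquad D=(q-1)dJ^2.$$
Then $N=2qdJ^2$ and \eqref{param} holds. We have $N+n\le0.42\,p\le E$. Moreover $n<J^2$, so $D+dn<N/2$, while $e=n/2$. Both inequalities in Proposition \ref{rank2} are thus satisfied.

Let $\cA=\{0,\dots,n-1\}$. Note that $d^2n\le3qm/\Lambda^2\le p$. Choose $\cB\subseteq\{0,\dots,d^2n-1\}$ greedily, so that no two distinct elements differ, in $\F$, by a difference of two roots of $f$. Each choice removes at most $1+d(d-1)\le d^2$ candidates, so we can choose $n$ elements. The polynomials $f(X+u)$, $u\in\cB$, are then pairwise coprime.

By Proposition \ref{rank2}, we may apply Proposition \ref{count} with $L=2d^2n$. Here
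$$\frac14-\frac3{4q}\le\theta=\frac{(q-1)(q-2)}{4q^2}\le\frac14,$$
and
$$\theta L+\frac{dDp}{2TN}+d\le qd^3J+\frac{dp^{1/3}}4+d\le2qd^3p^{1/3}\le\frac{2m}{5\Lambda}.$$
So each sign occurs at least $m/4-3m/(4q)-2m/(5\Lambda)\ge m/4-5m/\Lambda$ times on $I$. The sum therefore has absolute value at most $m/2+10m/\Lambda$, which proves \eqref{halfsum}.

For $a\ne b$, the number $m\langle\Phi_a,\Phi_b\rangle$ differs by at most $2$ from $\sum_{i=1}^m\chi((a-i)(b-i))$. The bound on $\mu$ follows from \eqref{halfsum} with $d=2$, since $15\cdot2^{3/2}+2<45$.
\end{proof}

\noindent Cai and Zhang \cite{CZ} proved the following. If the RIP constant satisfies $\delta_{2k}<1/\sqrt2$ and $\|y-\Phi x\|_2\le\epsilon$, then any minimizer $\hat x$ of $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\epsilon$ satisfies $\|\hat x-x\|_2\le C(\epsilon+\sigma_k(x)/\sqrt k)$. Here $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors, and $C$ is bounded when $\delta_{2k}$ stays away from $1/\sqrt2$. Since $\delta_2=\mu$, the case $k=1$ applies to our matrix. This case is the problem of locating a single delayed copy of the Legendre sequence.

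\begin{cor}
If $p>10^{12}$ and $10^5p^{1/3}\le m\le p$, then $\delta_2<0.65$. Hence $\ell_1$ minimization satisfies $\|\hat x-x\|_2\le C(\epsilon+\sigma_1(x))$ with an absolute constant $C$.
\end{cor}

\section{Comparison of the bounds}\label{sec:compare}

The table lists the sparsity levels at which unique recovery is guaranteed, ignoring constants and logarithms.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of rows $m$ & $p^{2/5}$ & $p^{1/2}$ & $p^{2/3}$ & $p^{3/4}$\\
\midrule
From Weil's bound, as in \cite{AY} & none & none & $p^{1/6}$ & $p^{1/4}$\\
Theorem \ref{main} & $p^{1/15}$ & $p^{1/6}$ & $p^{1/3}$ & $p^{5/12}$\\
$\sqrt m$, for reference & $p^{1/5}$ & $p^{1/4}$ & $p^{1/3}$ & $p^{3/8}$\\
\bottomrule
\end{tabular}
\end{center}

We have not optimized the constants, and the improvement takes effect only for primes far larger than those tested in \cite{AY}. The guarantee of \cite{AY} includes stable $\ell_1$ recovery, whereas Theorem \ref{main} gives uniqueness. For $m$ below $\sqrt p$, we have proved $\ell_1$ recovery only for $k=1$. We do not know whether the coherence tends to zero when $m=\lceil p^\alpha\rceil$ with $1/3<\alpha<1/2$, or whether signals of sparsity of order $m/p^{1/3}$ can be reconstructed in polynomial time.

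\begin{thebibliography}{99}

\bibitem{AY} A. Arian and \"O. Y\i lmaz, Deterministic partial binary circulant compressed sensing matrices, arXiv:1911.07497, 2019.

\bibitem{BFMM} A. S. Bandeira, M. Fickus, D. G. Mixon and J. Moreira, Derandomizing restricted isometries via the Legendre symbol, \emph{Constr. Approx.} 43 (2016).

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011).

\bibitem{B57} D. A. Burgess, The distribution of quadratic residues and non-residues, \emph{Mathematika} 4 (1957).

\bibitem{B63} D. A. Burgess, On Dirichlet characters of polynomials, \emph{Proc. London Math. Soc.} (3) 13 (1963).

\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014).

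\bibitem{Chang} M.-C. Chang, Character sums in finite fields, in \emph{Finite Fields: Theory and Applications}, Contemp. Math. 518, 2010.

\bibitem{Coch} A. Cochrane, Breaking the square-root barrier for Paley cliques and bilinear character sums, arXiv:2612.36673, 2026.

\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, \emph{Proc. Natl. Acad. Sci. USA} 100 (2003).

\bibitem{FKMRRS} \'E. Fouvry, E. Kowalski, Ph. Michel, C. S. Raju, J. Rivat and K. Soundararajan, On short sums of trace functions, \emph{Ann. Inst. Fourier} 67 (2017).

\bibitem{GK} V. Guruswami and S. Kopparty, Explicit subspace designs, \emph{Combinatorica} 36 (2016).

\bibitem{HP} B. Hanson and G. Petridis, Refined estimates concerning sumsets contained in the roots of unity, \emph{Proc. London Math. Soc.} (3) 122 (2021).

\bibitem{Kop} S. Kopparty, Recovering polynomials over finite fields from noisy character values, arXiv:2601.07137, 2026.

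\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475, 2026.

\bibitem{MS} C. Mauduit and A. S\'ark\"ozy, On finite pseudorandom binary sequences I: Measure of pseudorandomness, the Legendre symbol, \emph{Acta Arith.} 82 (1997).

\bibitem{PS} A. Polishchuk and D. A. Spielman, Nearly-linear size holographic proofs, in \emph{Proc. 26th ACM Symposium on Theory of Computing}, 1994.

\bibitem{Shoup} V. Shoup, On the deterministic complexity of factoring polynomials over finite fields, \emph{Inform. Process. Lett.} 33 (1990).

\bibitem{Step} S. A. Stepanov, On the number of points of a hyperelliptic curve over a finite prime field, \emph{Math. USSR-Izv.} 3 (1969).

\end{thebibliography}

\end{document}
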